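# Sharp Limits of k-Means Latents for Flow Matching with Many Modes in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parsimonious Flow Matching (PFM) starts a flow from a mixture of Gaussians fitted to the k-means cells of the data. We determine how small this makes the initial training loss, as first the number of cells and then the intrinsic dimension $d$ tend to infinity. The data may have any continuous density on a $C^1$ manifold, subject to two integrability conditions. The population k-means objective $D$ must be at most $1+o(1/d)$ times Zador's random-coding value. On compact manifolds with positive density, this holds for optimal k-means and for suitably seeded Lloyd iterations. Without covariance regularization, the loss is asymptotically $D/(2d)$ under class-conditional optimal transport (OT) and $D/(4d)$ under global OT. We also obtain both losses under eigenvalue regularization at the scale of the cells. No other choice of Gaussians for the same cells improves the class-conditional constant, whereas normalizing each latent sample lowers the loss to $o(D/d)$. All of this rests on a rigidity theorem: the cells are, on average, within squared Wasserstein distance $o(D/d)$ of round spheres.

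**Keywords:** Flow Matching · Optimal Transport · Vector Quantization

## 1 Introduction

Flow matching (FM) [1, 13, 14] fits a velocity field to the displacement between a latent sample and a data sample. Ding et al. [7] shorten this displacement by learning the latent. Their method, PFM, clusters the data by k-means, fits a Gaussian to each cluster, raises small eigenvalues to a floor $\tau$, and couples the resulting mixture of Gaussians (MoG) to the data by OT.

One of the two quantities by which they measure training efficiency is the loss at zero initialization. They show that an MoG latent can lower it when the data has two well-separated Gaussian modes, and that mode-by-mode transport is then almost as cheap as global OT [7, Theorem 2 and Lemma 2]. A k-means cell, however, has hard boundaries and touches its neighbors, so it need not resemble a separated Gaussian mode. This raises two questions:

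(Q1) How far can more modes reduce the initial loss of the latent that PFM actually builds?

(Q2) How much of the remaining loss is due to the coupling, to the floor, and to the use of Gaussians?

Both questions require knowing the shape of k-means cells, for which no exact description is available in high dimension. Write $D$ for the k-means objective. The closest results compare quantization error with a Gaussian in squared Wasserstein distance. They give $O(D\log d/d)$ for the best lattices [23] and $O(D/d)$ for random spherical codes averaged over the codebook [12]. These are upper bounds for special codes, and they do not identify a constant.

**Contributions.** We answer both questions for partitions whose objective is at most $1+o(1/d)$ times Zador's value. The data satisfies Assumption 1, and first the number of modes and then $d$ tend to infinity.

- *Geometry* (§4.2). On average, the cells are within squared Wasserstein distance $o(D/d)$ of spheres (Theorem 1). No lattice structure or randomness is assumed.
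- *Sharp limits* (§4.3). Without a floor, no coupling has initial loss below $(1-o(1))D/(4d)$. Global OT attains this value and class-conditional OT pays twice as much. We also compute the effect of floors $\tau=O(D)$ (Theorem 2).
- *A better latent* (§4.4). Under class-conditional coupling, no Gaussians attached to the same cells improve on $D/(2d)$. Rescaling each Gaussian sample to a fixed norm gives $o(D/d)$ with the same parameters (Theorem 3).

## 2 Preliminary

Let $q_0$ and $q_1$ be the latent and data distributions on $\mathbb R^n$. Given a coupling $(x_0,x_1)$, put $x_t=(1-t)x_0+tx_1$ and $y=x_1-x_0$. FM minimizes $\mathbb E|v(x_t,t)-y|^2$ over fields $v$, with $t$ uniform on $[0,1]$. The *initial loss* is the value $\mathbb E|x_1-x_0|^2$ at $v=0$. Its minimum over couplings is $\mathcal W_2^2(q_0,q_1)$, so lower bounds on this distance also apply to mini-batch OT [21].

**Notations.** We write $G$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$, and $Z$ for a standard normal vector. Both are independent of the data. We write $\|\cdot\|_p$ for the $L^p$ norm, $\omega_d$ for the volume of the unit ball, and $\gamma$ for Euler's constant. The letter $K$ denotes an absolute constant that may change from line to line. Constants in $O(\cdot)$ are absolute unless stated otherwise.

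## 3 Latents Built from k-Means

A partition of the data into at most $C$ cells defines a label $z=z(x_1)$. Cell $c$ has probability $\pi_c>0$ and conditional law $q_1^c$, with mean $\mu_c$ and covariance $\Sigma_c$. The k-means objective is $D=\mathbb E|x_1-\mu_z|^2$.

### 3.1 The PFM Latent and Its Two Couplings

PFM uses $q_0=\sum_c\pi_cq_0^c$ with $q_0^c=\mathcal N(\mu_c,\max(\Sigma_c,\tau))$, where the maximum acts on eigenvalues. The two couplings of [7, §3.1] have initial losses

$$\mathcal J_{\rm cls}=\sum_c\pi_c\,\mathcal W_2^2(q_0^c,q_1^c),\qquad \mathcal J_{\rm glob}=\mathcal W_2^2(q_0,q_1).$$

### 3.2 A Normalized Latent

We also study the following sampler. Draw $c\sim\pi$ and $\xi\sim\mathcal N(0,\Sigma_c)$, and return

$$x_0=\mu_c+\sqrt{\operatorname{tr}\Sigma_c}\;\xi/|\xi|. \tag{1}$$

It needs no further parameters and no knowledge of the intrinsic dimension.

## 4 Theoretical Analysis of the Initial Loss

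### 4.1 Problem Setup

**Assumption 1.** The law $q_1$ has a positive continuous density $f$ on an embedded $d$-dimensional $C^1$ submanifold $\mathcal M\subset\mathbb R^n$ without boundary. It has a finite second moment, and $\Lambda=\int_{\mathcal M} f^{d/(d+2)}$ is finite.

Open subsets of $\mathbb R^d$ are allowed, so every nondegenerate MoG qualifies. Define the local and the root-mean-square cell radius by

$$r(x)=\Big(\frac{\Lambda}{C\omega_d}\Big)^{1/d}f(x)^{-1/(d+2)},\qquad R^2=\mathbb E\,r(x_1)^2=\frac{\Lambda^{1+2/d}}{(C\omega_d)^{2/d}}. \tag{2}$$

Zador's random-coding value is $\Gamma(1+2/d)R^2$ [22].

**Definition 1 (Efficient partition).** *A partition is $\eta$-efficient if $D\le(\Gamma(1+2/d)+\eta/d)R^2$.*

Standard quantization theory shows that k-means meets this condition.

**Proposition 1.** *Let Assumption 1 hold with $d\ge2$, and fix $\eta>0$.*

1. *If $n=d$ and $q_1$ has a finite moment of order above two, then optimal k-means is $\eta$-efficient for all large $C$.*
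2. *Let $\mathcal M$ be compact. Run any number of Lloyd iterations from $C$ independent seeds with density $f^{d/(d+2)}/\Lambda$. The result is $\eta$-efficient with probability tending to one. Hence optimal k-means is $\eta$-efficient for large $C$.*
3. *If the seeds in part 2 are drawn from the data and $H=\log(\max f/\min f)\le d$, the same holds with $\eta+2H^2/d^2$ in place of $\eta$.*

**Standing conditions.** In Theorems 1–3, Assumption 1 holds and $d\ge d_0$ for an absolute constant $d_0$. The partition is $\eta$-efficient for some $\eta\in[0,1]$, and $C\ge C_0(q_1)$. We put

$$\beta=\sqrt{\eta+d^{-1/12}}.$$

### 4.2 The Shape of k-Means Cells

**Theorem 1 (Cells are spheres).** *Under the standing conditions, each cell $c$ can be assigned a sphere centered at $\mu_c$ in a $d$-dimensional affine subspace, possibly of radius zero, whose uniform law $\mathsf S_c$ satisfies*

$$\sum_c\pi_c\,\mathcal W_2^2(q_1^c,\mathsf S_c)\le K\beta^2\,\frac{R^2}{d}. \tag{3}$$

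*Moreover, $D=(1+O(d^{-1/2}))R^2$.*

Thus, for small $\beta$, the total discrepancy over all coordinates is a small fraction of the variance of a single coordinate.

**Remark 1.** The precision $1/d$ in Definition 1 is needed. On the unit cube, take the product of an optimal partition of $(0,1)^{d-1}$ and a partition of $(0,1)$ into equal intervals, with asymptotically equal variances per coordinate. By Proposition 1 and Stirling's formula, this is $\frac12$-efficient for large $d$ and $C$, because $\log(\pi e/6)<\frac12$. The first coordinate of each cell is uniform on an interval, while that of a sphere is nearly Gaussian. So the left side of (3) stays above a constant multiple of $R^2/d$.

### 4.3 The Initial Loss of PFM

A Gaussian sample misses the sphere of its cell by a random radial amount. To leading order, the signed distance by which it falls short is

$$\Xi=\frac{r(x_1)}{\sqrt{2d}}\,G-\big(\sqrt{d\tau}-r(x_1)\big)_+ . \tag{4}$$

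**Theorem 2 (Sharp initial losses).** *Fix $\vartheta\ge0$. Under the standing conditions, with $C_0$ also depending on $\vartheta$, every floor $\tau\in[0,\vartheta R^2]$ satisfies*

$$\Big|\sqrt{\mathcal J_{\rm cls}}-\sqrt{(n-d)\tau+\mathbb E\,\Xi^2}\Big|\le \frac{K\beta R}{\sqrt d},\qquad
\Big|\sqrt{\mathcal J_{\rm glob}}-\sqrt{(n-d)\tau+\mathbb E\,\Xi_+^2}\Big|\le \frac{K\beta R}{\sqrt d}. \tag{5}$$

*In particular, for $\tau=0$,*

$$\mathcal J_{\rm cls}=(1+O(\beta))\frac{D}{2d},\qquad \mathcal J_{\rm glob}=(1+O(\beta))\frac{D}{4d}. \tag{6}$$

The theorem settles the role of two design choices in this regime.

**The coupling accounts for a factor of two.** Half of the latent samples fall inside the sphere of their cell and half fall outside. Class-conditional OT must move both halves. Global OT must still move the inner half, since there is almost no data that close to a center. The outer halves of different cells, however, add up to approximately a multiple of the data distribution and can stay where they are. The near-optimality of mode-wise transport in [7, Lemma 2] therefore does not extend to many-mode k-means latents, even for MoG data.

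**The floor helps only under global OT in full dimension.** The class-conditional expression in (5) is nondecreasing in $\tau$, in line with the trade-off described in [7, §4.3]. When $n=d$, the global expression is nonincreasing in $\tau$, and its ratio to $R^2$ tends to zero as $\tau/R^2$ grows. When $n>d$, the floor costs $(n-d)\tau$ and saves at most $\mathbb E[r(x_1)^2/(4d);\,r(x_1)^2<d\tau]\le\tau/4$.

**Example.** Let the data be uniform on $(0,1)^d$, so that $r\equiv R$, and take $\tau=(1+\theta/\sqrt{2d})^2R^2/d$. In units of $D/(2d)$, the limiting losses are:

| | Formula | $\theta=0$ | $\theta=1$ | $\theta=2$ |
|---|---|---|---|---|
| Class-conditional OT | $\mathbb E(G-\theta)^2$ | 1 | 2 | 5 |
| Global OT | $\mathbb E(G-\theta)_+^2$ | 0.5 | 0.075 | 0.006 |

**Remark 2.** Under class-conditional OT, the same asymptotics describe the *final* loss of the affine model of [7], provided $\operatorname{Cov}(x_1)\succ0$. Indeed, $\mathbb E[y\mid z]=0$, so $\mathbb Ey=0$ and $\operatorname{Cov}(y,x_t)=\mathbb E[y(x_t-\mu_z)^\top]=O(R^2)$. Also $\operatorname{Cov}(x_t)\to\operatorname{Cov}(x_1)$. Affine regression therefore lowers the loss by only $O(R^4)$, with constants here depending on $q_1$ and $\vartheta$.

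### 4.4 Comparison between Latent Families

**Theorem 3.** *Under the standing conditions:*

1. *Any Gaussian laws $g_c$, with arbitrary means and covariances, satisfy*
$$\sum_c\pi_c\mathcal W_2^2(g_c,q_1^c)\ge(1-K\beta)\frac D{2d}.$$
2. *The normalized latent (1) has initial loss at most $K\beta^2D/d$ under class-conditional OT, and hence also under global OT.*

Once the cells are fixed and the coupling is class-conditional, the moment fit of PFM is thus asymptotically the best Gaussian fit. For $\eta\le d^{-1/12}$ and large $d$, normalization improves on it by a factor of at least $d^{1/12}/K$.

## 5 Conclusion

For efficient partitions with many cells in high dimension, the initial loss of unregularized PFM comes from the radial fluctuation of a Gaussian around a nearly spherical cell. Global OT removes half of this loss, and normalization removes all but a vanishing fraction.

**Limitations and future work.** The results are asymptotic and concern population k-means. We do not quantify $C_0$, and the exponent $1/12$ is not optimized. They make no prediction at the value $C=10$ used in the experiments of [7], or about sample quality. The lower bounds concern latents built on k-means cells and do not cover all MoGs. Treating $\log C=O(d)$ is a natural next step.

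## Organization of the Appendix

- §A discusses earlier work and the origin of our tools.
- §B contains the proofs. The main step is the stability inequality in §B.2.

## A Review of Prior Art

**Mixture latents.** Cluster-wise OT for FM also appears in [5]. Ducotterd et al. [8] couple only the mixture label to the data and draw the Gaussian noise independently. Component-wise transport between two MoGs is studied in [6]. In our setting the target components are k-means cells, whose laws must first be determined.

**Quantization cells.** Gersho [10] conjectured that optimal cells are asymptotically rescaled copies of one polytope. Theorem 1 is an averaged, high-dimensional statement of this kind, and does not prove the conjecture in any fixed dimension. Zamir and Feder [23] bound the relative entropy between good lattice cells and a Gaussian by $O(\log d)$. The Wasserstein consequence quoted in §1 is noted in [12]. Ordentlich [17] controls the norm of a uniform point in a random lattice cell. Theorem 1 also controls the direction within each cell, for every efficient partition.

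**Gaussian correlation.** We claim no novelty for Lemma 1 below. It belongs to the nonsymmetric correlation inequalities of Szarek and Werner [20] and Nakamura and Tsuji [16]. Exponential tilting of half-spaces is used by Mulgund [15], and a formulation that can be iterated over intersections appears in [24]. We include a short proof of the form we need.

## B Proofs and Auxiliary Theoretical Results

### B.1 Complementary Results

We use the following published facts.

- **(F1)** A law on $\mathbb R$ with a log-concave density relative to $\mathcal N(0,1)$ is the law of $\chi(G)$ for a nondecreasing 1-Lipschitz map $\chi$ [4].
- **(F2)** On the unit sphere of $\mathbb R^d$, $d\ge3$, one has $\mathcal W_2^2(\nu,\mathrm{Unif})\le\frac2{d-2}\mathrm{KL}(\nu\,\|\,\mathrm{Unif})$ [18].
- **(F3)** Let $\nu$ have finite second moment and finite differential entropy $\mathsf h(\nu)$, and let $\nu'=\nu*\mathcal N(0,\delta^2I)$. Then $\mathcal W_2^2(\nu,\nu')\le\frac{\delta^2}2(\mathsf h(\nu')-\mathsf h(\nu))$. This is the Benamou–Brenier bound [3] along the heat flow, combined with de Bruijn's identity.
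- **(F4)** Laws $\nu,\nu'$ with covariances $\Sigma,\Sigma'$ satisfy $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F\le\sqrt2\min_O\|\Sigma^{1/2}-O\Sigma'^{1/2}\|_F\le\sqrt2\,\mathcal W_2(\nu,\nu')$, where $O$ ranges over orthogonal matrices [2, 9].
- **(F5)** For $Z\in\mathbb R^d$, the law of $(d-|Z|^2)/\sqrt{2d}$ is within $K/\sqrt d$ of $\mathcal N(0,1)$ in $\mathcal W_2$ [19].

The function $h(s)=\mathbb E[s-G\mid G\le s]=s+\varphi(s)/\Phi(s)$ increases from $0$ to $\infty$. Define the decreasing bijection $\ell(t)=-\log\Phi(h^{-1}(t))$ of $(0,\infty)$. For $t\ge2$ and $s=h^{-1}(t)$, we have $0<t-s\le2\varphi(t-1)$ and $\ell(t)\le\varphi(s)/(s\Phi(s))$. Hence

$$\ell(t)\le(1+K/t)\,\varphi(t)/t\qquad(t\ge2). \tag{7}$$

**Lemma 1 (Half-spaces).** *For finitely many unit vectors $u_i$ and numbers $t_i>0$,*
$$\mathbb P(\langle Z,u_i\rangle<t_i\text{ for all }i)\ge\exp\Big(-\sum_i\ell(t_i)\Big).$$

*Proof.* For an open convex set $A\ni0$, let $m(A)=\min_v\mathbb E[e^{\langle Z,v\rangle};Z\in A]$. The minimum exists by coercivity. We have $m(A)\le\mathbb P(Z\in A)$ and $m(\mathbb R^d)=1$. By induction, it suffices to prove $m(A\cap H)\ge e^{-\ell(t)}m(A)$ for $H=\{\langle x,u\rangle<t\}$.

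Let $v$ attain $m(A\cap H)$, and let $\nu$ be $\mathcal N(v,I)$ conditioned on $A$. Then $m(A\cap H)\ge\nu(H)m(A)$, and we may assume $\nu(H)<1$. Stationarity in $v$ says that $\nu(\cdot\mid H)$ has mean zero.

By Prékopa's theorem and (F1), $\langle x,u\rangle$ has law $\chi(G)$ under $\nu$. Write $\nu(H)=\Phi(s)$, so that $\chi(s)=t$. Then $0=\mathbb E[\chi(G)\mid G\le s]\ge t-h(s)$. This gives $\nu(H)\ge e^{-\ell(t)}$. ∎

Let $\mathsf U_r$ be the uniform law on the centered sphere of radius $r$ in $\mathbb R^d$.

**Lemma 2 (One sphere).** *Let $r=\sigma\sqrt d$ and $s\ge\sigma\ge0$, and put $\Xi'=\sigma G/\sqrt2-(s\sqrt d-r)$.*

1. *We have $\mathcal W_2(\mathcal N(0,s^2I),\mathsf U_r)=\|r-s|Z|\|_2=\|\Xi'\|_2+O(\sigma/\sqrt d)$. Also $\|(r-s|Z|)_+\|_2=\|\Xi'_+\|_2+O(\sigma/\sqrt d)$.*
2. *There is a symmetric law $\kappa$, with $L^4$ norm at most $Ks\sqrt d$, such that $\mathcal W_2(\mathcal N(0,s^2I),\mathsf U_r*\kappa)\le\|\Xi'_+\|_2+K\sigma d^{-1/8}$.*
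3. *Every Gaussian law $g$ satisfies $\mathcal W_2^2(g,\mathsf U_r)\ge(1/2-K/d)\sigma^2$.*

*Proof.* The case $\sigma=0$ is immediate, so scale to $\sigma=1$. The distance between two rotation-invariant laws equals the distance between the laws of their norms. Recall that $\mathbb E|Z|=\sqrt d-1/(4\sqrt d)+O(d^{-3/2})$.

*Part 1.* We have $\mathbb E(\sqrt d-s|Z|)^2=d(s-1)^2+s(1/2+O(1/d))$ and $\mathbb E\,\Xi'^2=d(s-1)^2+1/2$. Their square roots differ by $O(d^{-1/2})$, uniformly in $s\ge1$.

Put $W=\sqrt d-|Z|$ and $b=\sqrt d(s-1)$, so that $\sqrt d-s|Z|=W-b+bW/\sqrt d$. The positive part of this quantity differs from $(W-b)_+$ by at most $W^2/\sqrt d$: both vanish if $W\le0$, and otherwise the difference is largest at $b=W$. Finally, $W=(d-|Z|^2+W^2)/(2\sqrt d)$ and $\mathbb EW^4\le K$. Now apply (F5).

*Part 2.* Put $s_0=\min(s,1+d^{-1/4})$ and $Y=(s_0^2|Z|^2/d-1)_+$, so $\mathbb EY\le Kd^{-1/4}$. Take $U\sim\mathsf U_r$ and a standard normal $Z'$, with $U,Z,Z'$ independent.

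Given $Z$, the norm $|U+\sqrt YZ'|$ has second moment $\max(s_0|Z|,\sqrt d)^2$. Its variance is at most $Y$ by the Gaussian Poincaré inequality. Its mean square distance from $\max(s_0|Z|,\sqrt d)$ is therefore at most $2Y$. Hence

$$\mathcal W_2\big(\mathcal N(0,s_0^2I),\operatorname{Law}(U+\sqrt YZ')\big)\le\|(\sqrt d-s_0|Z|)_+\|_2+Kd^{-1/8}.$$

Convolving both laws with $\mathcal N(0,(s^2-s_0^2)I)$ does not increase the distance. So take $\kappa=\operatorname{Law}(\sqrt{Y+s^2-s_0^2}\,Z')$ and apply part 1. If $s_0<s$, part 1 bounds the first term on the right by $K/\sqrt d$.

*Part 3.* Let $g$ have covariance $\Sigma$ with trace $dv^2$. The map $\Sigma\mapsto\mathbb E|\Sigma^{1/2}Z|$ is concave and invariant under rotations, so its value is at most $v\,\mathbb E|Z|$. Every coupling thus costs at least
$$dv^2+d-2\sqrt d\,v\,\mathbb E|Z|\ \ge\ d-(\mathbb E|Z|)^2=\tfrac12+O(1/d).\qquad∎$$

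### B.2 A Stability Inequality for Flat Data

Put $B=d^{1/10}$, $a=B^2$, $\delta=a/\sqrt d$, $V=\omega_dd^{d/2}$ and $u(v)=(|v|^2-d)/2$. Note that $a^4/d=B^{-2}$.

**Proposition 2.** *Let $d\ge d_0$ and $m_1,\dots,m_N\in\mathbb R^d$. Let $(X,z)$ be random in $\mathbb R^d\times\{1,\dots,N\}$, where $X$ has finite second moment and density at most $M$. Suppose that some set $Q$ satisfies $M|Q|\le1+1/d$ and $\mathbb P(X+\delta Z\notin Q)\le1/d$. Put*
$$T=u(X-m_z),\qquad\lambda=NMV,\qquad\mathcal E=\mathbb ET+\gamma+\lambda-1.$$
*Then*
$$\Delta:=\sum_c\mathbb P(z=c)\,\mathcal W_2^2\big(\operatorname{Law}(X-m_c\mid z=c),\mathsf U_{\sqrt d}\big)\le K(\mathcal E+d^{-1/12}).$$

The idea is to condition on a slightly noisy copy of $X$. Balls around the centers then look like half-spaces in a Gaussian space. We apply Lemma 1 with thresholds that depend on the posterior law of the label. This shows that any nonuniformity in the directions within a cell must be paid for in distortion.

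*Proof.* **Step 1: tails.** A union bound over the centers gives

$$\mathbb P(T\le t)\le\lambda(1+2t/d)_+^{d/2}\le\lambda e^t. \tag{8}$$

Thus $\mathbb ET_-\le\lambda$ and $\mathbb ET\ge-1-\log\lambda$. It follows that $\mathcal E\ge\lambda-\log\lambda-2$, and so

$$\lambda+|\log\lambda|+\mathbb E|T|\le K(1+\mathcal E_+). \tag{9}$$

**Step 2: reduction to entropy.** Let $Y=X+\delta Z$ and $\xi=Y-m_z$, and define

$$\mathcal K=\sum_c\mathbb P(z=c)\,\mathrm{KL}\big(\operatorname{Law}(\xi/|\xi|\mid z=c)\,\|\,\mathrm{Unif}\big).$$

We transport each conditional law to the sphere in three moves.

First, pass from the law of $X-m_z$ to that of $\xi$. The density bound gives $\mathsf h(X\mid z)\ge-\log(MN)=\log(V/\lambda)$. Comparison with the standard Gaussian gives $\mathsf h(Y\mid z)\le\frac d2\log(2\pi e)+\mathbb ET+a^2/2$. Stirling's formula gives $\log V\ge\frac d2\log(2\pi e)-\log d$. By (F3) and (9), the average squared cost is at most $K(1+\mathcal E_+)B^{-2}$.

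Second, rescale $\xi$ to norm $\sqrt d$. With $\psi(t)=\min(|t|,t^2/d)$,
$$(|\xi|-\sqrt d)^2\le4\psi(u(\xi))\le16\psi(T)+16\psi(u(\xi)-T).$$
The difference
$$u(\xi)-T=\delta\langle X-m_z,Z\rangle+\delta^2|Z|^2/2 \tag{10}$$
has second moment at most $Ka^4(1+\mathcal E_+)$.

Third, apply (F2) on the sphere of radius $\sqrt d$. Altogether,

$$\Delta\le K\Big(\mathcal K+\mathbb E[|T|;|T|>B]+(1+\mathcal E_+)B^{-2}\Big). \tag{11}$$

Let $p(c,y)$ be the joint density of $(z,Y)$. For every positive integrable radial function $k$,

$$\mathcal K\le\mathbb E\log\frac{p(z,Y)}{k(\xi)}+\log\Big(N\int k\Big). \tag{12}$$

Indeed, the right side is the relative entropy of $(z,\xi)$ with respect to the product of the uniform law and $k/\int k$. The inequality follows from the chain rule and data processing.

**Step 3: a crude bound.** In polar coordinates, for $F\ge0$,

$$\int F(u(v))\,dv=V\int_{-d/2}^\infty F(t)(1+2t/d)^{d/2-1}dt\le V\int_{\mathbb R} F(t)e^{(1-2/d)t}dt. \tag{13}$$

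Let $k_2$ be the convolution of $Me^{-2u_+}$ with $\mathcal N(0,\delta^2I)$. The ball $\{u\le0\}$ has volume $V$, and (13) applied outside it gives $\int k_2\le2MV$. Since the joint density of $(z,X)$ is at most $M$,
$$p(c,y)\,\mathbb E[e^{-2T_+}\mid z=c,Y=y]\le k_2(y-m_c).$$
Hence

$$\mathbb E\big[e^{-2T_+}p(z,Y)/k_2(\xi)\big]\le1. \tag{14}$$

By (12) and Jensen's inequality, $\mathcal K\le2\,\mathbb ET_++\log(2\lambda)$. With (9) and (11), this proves the proposition when $\mathcal E\ge1$.

From now on assume $\mathcal E<1$. Then $|\log\lambda|+\mathbb E|T|\le K$.

**Step 4: balls become half-spaces.** Put $\epsilon=(\log d)/B$, and define

$$t(v)=\frac{u(v)}a+\frac a2,\qquad k_1(v)=\frac Ma\varphi(t(v)),\qquad k=k_1+\frac{k_2}d,\qquad L=\frac{p(z,Y)}{k(\xi)}.$$

By (13), $\int k_1\le MVe^{a^2(b^2-b)/2}\le MV$, where $b=1-2/d$. So $N\int k\le\lambda(1+2/d)$.

Let $\mathcal G$ be the event on which
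$$|T|\le B,\qquad|\langle X-m_z,Z\rangle|\le|X-m_z|\log d,\qquad\big||Z|^2-d\big|\le\sqrt d\log d.$$
Markov's inequality and Gaussian tail bounds give $\mathbb P(\mathcal G^c)\le K/B$.

On $\mathcal G$ we have $\delta^2|Z|^2=a^2+O(\epsilon)$, and (10) gives $u(\xi)=a^2/2+O(a\log d)$. Therefore $t(\xi)=a+O(\log d)$ and $\delta|\xi|=a(1+O(a^2/d))$.

Put $A=\langle Z,\xi\rangle/|\xi|$. Expanding $T=u(\xi-\delta Z)$ gives $\delta|\xi|A=u(\xi)+\delta^2|Z|^2/2-T$. Since $a^4/d\le\epsilon$,
$$aA=a\,t(\xi)-T+O(\epsilon).$$
Thus $A=a+O(\log d)$. Since $B(\log d)/a=\epsilon$, we also get $(t(\xi)^2-A^2)/2=T+O(\epsilon)$. By (7),

$$\ell(A)\le(1+K\epsilon)\,e^T\,k(\xi)/M\qquad\text{on }\mathcal G. \tag{15}$$

**Step 5: a weighted covering bound.** For $\alpha\in\{0,\frac12\}$, put

$$S_\alpha=T-\alpha\log L+(1-\alpha)\log\lambda,\qquad w_c(y)=\frac1M\,p(c,y)^\alpha\Big(\frac{k(y-m_c)}\lambda\Big)^{1-\alpha}.$$

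Hölder's inequality gives $\sum_c\int w_c\le(1+2/d)/M$. By (15), on $\mathcal G\cap\{S_\alpha\le s\}$ there is a label $c$, namely $z$, with

$$\Big\langle Z,\frac{Y-m_c}{|Y-m_c|}\Big\rangle\ge\ell^{-1}\big((1+K\epsilon)e^sw_c(Y)\big).$$

The existence of such a label is an event depending only on $(Y,Z)$. The joint density of $(Y,Z)$ is at most $M$ times the standard Gaussian density in the second variable. Applying Lemma 1 for each $y\in Q$, we obtain

$$\mathbb P(S_\alpha\le s)\le K\epsilon+M\int_Q\Big[1-\exp\Big(-(1+K\epsilon)e^s\sum_cw_c(y)\Big)\Big]dy.$$

We have $|M|Q|-1|\le1/d$, because $M|Q|\ge\mathbb P(Y\in Q)$. Jensen's inequality and the boundedness of $xe^{-x}$ now give

$$\mathbb P(S_\alpha\le s)\le1-\exp(-e^s)+K\epsilon\qquad\text{for all }s\in\mathbb R. \tag{16}$$

**Step 6: taking expectations.** We have $S_\alpha\ge-T_--\alpha\log(Le^{-2T_+})-K$, and (14) gives $\mathbb E[Le^{-2T_+}]\le d$. With (8), this implies $\mathbb P(S_\alpha\le-s)\le Kde^{-s/2}$ for $s\ge0$.

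Use this bound below $-4\log d$, and use (16) on $[-4\log d,\log d]$. The law with distribution function $1-\exp(-e^s)$ has mean $-\gamma$, so

$$\mathbb E\min(S_\alpha,\log d)\ge-\gamma-K\epsilon\log d. \tag{17}$$

For $\alpha=\frac12$, combine (17) with (12) and $\log\lambda\le\lambda-1$ to get
$$\mathcal K\le2(\mathbb ET+\gamma+\log\lambda)+K\epsilon\log d\le2\mathcal E+K\epsilon\log d.$$

For $\alpha=0$, subtract (17) from $\mathbb ES_0$ to get $\mathbb E(S_0-\log d)_+\le\mathcal E+K\epsilon\log d$. For large $d$, we have $T\le2(S_0-\log d)$ on $\{T>B\}$. The event $\{T<-B\}$ is controlled by (8). Hence
$$\mathbb E[|T|;|T|>B]\le2\mathcal E+K\epsilon\log d.$$

Insert both estimates in (11) and use $\epsilon\log d=o(d^{-1/12})$. ∎

The proposition implies $\mathcal E+d^{-1/12}\ge0$, so its constant may be enlarged freely.

### B.3 Proof of Theorem 1

Fix $0<\zeta\le d^{-2}$. Below, $o(1)$ refers to $C\to\infty$ with $q_1$, $\zeta$ and $\vartheta$ fixed. It is uniform over 1-efficient partitions and admissible floors.

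**Patches.** Near each of its points, $\mathcal M$ is a graph of arbitrarily small slope over its tangent space. Apply the Vitali covering theorem to small graph patches, so as to cover nearly all the mass of both $f$ and $f^{d/(d+2)}$. We obtain disjoint compact sets $\mathcal M_1,\dots,\mathcal M_J\subset\mathcal M$ and numbers $f_j>0$, independent of $C$, with the following properties.

- $\mathcal M_j$ is the graph of a $\zeta$-Lipschitz map over a closed ball $Q_j$ in a $d$-dimensional subspace $E_j$. Let $P_j$ be the orthogonal projection onto $E_j$.
- We have $f_j\le f\le(1+\zeta)f_j$ on $\mathcal M_j$, and $w_j:=f_j|Q_j|$ satisfies $q_1(\mathcal M_j)\le(1+\zeta)w_j$.
- Let $r_j$ be given by (2) with $f_j$ in place of $f(x)$. Then $\sum_jw_j$ and $\sum_jw_jr_j^2/R^2$ both lie in $[1-\zeta,1]$.

Put $\sigma_j=r_j/\sqrt d$. By (2),

$$f_j\,\omega_d\,r_j^{d+2}=R^2/C. \tag{18}$$

The area element of a graph is at least one. We may therefore introduce a random index $\iota\in\{0,\dots,J\}$ such that, for $j\ge1$, $\mathbb P(\iota=j)=w_j$ and, given $\iota=j$, the point $x_1$ lies on $\mathcal M_j$ with $P_jx_1$ uniform on $Q_j$.

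**Assigning cells to patches.** Put $j(c)=j$ if $\operatorname{dist}(\mu_c,\mathcal M_j)\le\sqrt R$, and $j(c)=0$ if there is no such $j$. This is well defined for large $C$. Let $N_j$ count the cells with $j(c)=j$. Set $r_0=\sigma_0=0$ and $E_0=E_1$. Let $\mathsf S_c$ be uniform on the sphere of radius $r_{j(c)}$ about $\mu_c$ in $\mu_c+E_{j(c)}$.

By Markov's inequality, $\mathbb P(|x_1-\mu_z|>\sqrt R)=o(1)$. Hence, for $j\ge1$, the event $\mathcal A_j=\{\iota=j(z)=j\}$ has probability $w_j-o(1)$, while $\mathbb P(j(z)=j)\le(1+\zeta)w_j+o(1)$. For $\mathcal A=\bigcup_{j\ge1}\mathcal A_j$, this gives

$$\mathbb P(\mathcal A^c)\le\zeta+o(1),\qquad\mathbb E[r_{j(z)}^2;\mathcal A^c]\le(\zeta+o(1))R^2. \tag{19}$$

**Summing the local inequalities.** Conditionally on $\mathcal A_j$, apply Proposition 2 to $X=P_jx_1/\sigma_j$ and the $N_j$ centers $P_j\mu_c/\sigma_j$. Take $Q=Q_j/\sigma_j$ and $M=w_j/(\mathbb P(\mathcal A_j)|Q|)$. The hypotheses hold for large $C$, since $M|Q|\to1$ and the radius of $Q$ tends to infinity. By (18), the corresponding parameter $\lambda_j$ satisfies
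$$\mathbb P(\mathcal A_j)\,r_j^2\,\lambda_j=R^2N_j/C.$$

Transport in the normal directions adds $\mathbb E[|P_j^\perp(x_1-\mu_z)|^2;\mathcal A_j]$. On $\mathcal A^c$, any coupling with $\mathsf S_z$ costs at most $2\,\mathbb E[|x_1-\mu_z|^2+r_{j(z)}^2;\mathcal A^c]$.

Write $e_c=\mathcal W_2(q_1^c,\mathsf S_c)$ and $e_*^2=\sum_c\pi_ce_c^2$. Take the constant of Proposition 2 to be at least 4. Adding these costs and using $\sum_jN_j\le C$ gives

$$e_*^2\le K\Big\{\frac D2+\frac{R^2}d\Big[1+\Theta\Big(\gamma-1-\frac d2+d^{-1/12}\Big)\Big]\Big\}+2(\zeta+o(1))R^2,$$

where $\Theta=\sum_j\mathbb P(\mathcal A_j)r_j^2/R^2\in[1-\zeta-o(1),1]$.

Since $\Gamma(1+2/d)=1-2\gamma/d+O(d^{-2})$, efficiency gives
$$\frac D2\le\frac{R^2}d\Big(\frac d2-\gamma+\frac\eta2+\frac Kd\Big).$$
The terms $d/2$, $\gamma$ and $1$ cancel up to $O(d\zeta)+o(1)$. This proves (3).

Finally, $|\sqrt D-\|r_{j(z)}\|_2|\le e_*$ and $\mathbb E\,r_{j(z)}^2=(1+O(\zeta)+o(1))R^2$. This proves the claim about $D$. ∎

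### B.4 Proof of Theorem 2

We keep the construction of §B.3. Call an error *negligible* if its ratio to $R$ tends to zero as $C\to\infty$ and then $\zeta\to0$, with $q_1$ and $\vartheta$ fixed. At the end, we fix $\zeta$ so that the negligible errors total at most $R/d$ for large $C$.

**Reduction to round Gaussians.** With $j=j(c)$, put
$$s_j=\max(\sigma_j,\sqrt\tau),\qquad\bar q_0^c=\mathcal N(\mu_c,\,s_j^2P_j+\tau P_j^\perp),\qquad\bar q_0=\sum_c\pi_c\bar q_0^c.$$
By (F4),

$$\|\Sigma_c^{1/2}-\sigma_jP_j\|_F\le\sqrt2\,e_c. \tag{20}$$

On square roots, the floor acts as the Frobenius projection onto the convex set $\{S\succeq\sqrt\tau I\}$, so it is 1-Lipschitz. Hence $\mathcal W_2(q_0^c,\bar q_0^c)\le\sqrt2e_c$. By Theorem 1, it suffices to prove (5) for $\bar q_0$.

Let $\bar\Xi$ be given by (4) with $r_{j(z)}$ in place of $r(x_1)$. On $\mathcal A$, the two radii agree within a factor $1+\zeta$. Also $\mathbb E[r(x_1)^2;\mathcal A^c]\le(1-\Theta/(1+\zeta)^2)R^2$. Together with (19), this shows that $\|\Xi-\bar\Xi\|_2$ is negligible.

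**Class-conditional OT.** We have
$$\mathcal W_2^2(\bar q_0^c,\mathsf S_c)=(n-d)\tau+\mathcal W_2^2(\mathcal N(0,s_j^2I_d),\mathsf U_{r_j}).$$
Lemma 2(1), Theorem 1 and the triangle inequality in $L^2(\pi)$ give the first half of (5).

**Global OT, upper bound.** Let $\kappa_j$ be the law on $E_j$ given by Lemma 2(2), and take independent vectors $v_j\sim\kappa_j$. Coupling cell by cell gives

$$\mathcal W_2\Big(\bar q_0,\sum_c\pi_c\,\mathsf S_c*\kappa_{j(c)}\Big)\le\sqrt{(n-d)\tau+\mathbb E\,\bar\Xi_+^2}+Kd^{-1/8}\frac R{\sqrt d}.$$

The second mixture is within $e_*$ of the law of $x_1+v_{j(z)}$. We have $\mathbb E|v_j|^2\le K(r_j^2+d\tau)$. By (19) and $\mathbb P(\iota\ge1,\mathcal A^c)=o(1)$, replacing $v_{j(z)}$ by $v_\iota\mathbf 1_{\iota\ge1}$ causes a negligible error.

It remains to show that adding this noise barely changes $q_1$. If $\iota=j\ge1$ and $P_jx_1+v_j\in Q_j$, let $x'$ be the point of $\mathcal M_j$ above $P_jx_1+v_j$. Otherwise let $x'=x_1$. This is a Metropolis step with a symmetric proposal, so $x'\sim q_1$. On $\{\iota=j\}$,
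$$|x_1+v_j-x'|\le\zeta|v_j|+|v_j|\,\mathbf 1\{P_jx_1+v_j\notin Q_j\}.$$
The last event has probability $o(1)$. By the $L^4$ bound on $v_j$, this error is negligible too. The upper bound follows.

**Global OT, lower bound.** For $x\in\mathcal M_j$, define
$$F(x)=\max_{c:\,j(c)=j}\big(r_j-|P_j(x-\mu_c)|\big)_+.$$
A union bound gives $\mathbb P(\iota=j,F(x_1)>t)\le N_jf_j\omega_dr_j^de^{-dt/r_j}$. Integrating and using (18),

$$\mathbb E[F(x_1)^2;\iota\ge1]\le2R^2/d^2. \tag{21}$$

With $j=j(z)$ and $Z\in\mathbb R^n$, put $\bar x_0=\mu_z+s_jP_jZ+\sqrt\tau P_j^\perp Z$, which has law $\bar q_0$. By gluing, take a copy $(x',\iota')$ of $(x_1,\iota)$ such that $(\bar x_0,x')$ is an optimal coupling.

Optimality gives $\|x'-\bar x_0\|_2\le\|x_1-\bar x_0\|_2$. So $\|x'-x_1\|_2$ and $\|x'-\mu_z\|_2$ are at most $K\sqrt{1+n\vartheta}\,R$. The proof of (19) therefore also applies to $\mathcal A'=\{\iota'=j(z)\ge1\}$.

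On $\mathcal A\cap\mathcal A'$, both $x_1$ and $x'$ lie on $\mathcal M_j$, and

$$\begin{aligned}|P_j(x'-\bar x_0)|&\ge r_j-s_j|P_jZ|-F(x'),\\|P_j^\perp(x'-\bar x_0)|&\ge\sqrt\tau\,|P_j^\perp Z|-|P_j^\perp(x_1-\mu_z)|-\zeta|x'-x_1|.\end{aligned}$$

Define $\Psi\ge0$ by $\Psi^2=(r_j-s_j|P_jZ|)_+^2+\tau|P_j^\perp Z|^2$. On the same event,
$$\Psi\le|x'-\bar x_0|+F(x')+|P_j^\perp(x_1-\mu_z)|+\zeta|x'-x_1|.$$

Take $L^2$ norms on this event. The second term contributes at most $\sqrt2R/d$ by (21). The third contributes at most $e_*$, because $\mathsf S_c$ is supported in $\mu_c+E_{j(c)}$. The fourth is negligible.

Off $\mathcal A\cap\mathcal A'$, we use $\Psi^2\le r_{j(z)}^2+\tau|Z|^2$. This part of $\|\Psi\|_2$ is negligible by (19) and the Cauchy–Schwarz inequality. Hence
$$\mathcal W_2(\bar q_0,q_1)\ge\|\Psi\|_2-K\beta R/\sqrt d.$$
By Lemma 2(1), $\|\Psi\|_2=\sqrt{(n-d)\tau+\mathbb E\,\bar\Xi_+^2}+O(R/d)$. This completes (5).

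For $\tau=0$, we have $\mathbb E\,\Xi^2=R^2/(2d)$ and $\mathbb E\,\Xi_+^2=R^2/(4d)$. Since $D=(1+O(d^{-1/2}))R^2$, (6) follows. ∎

### B.5 Proof of Theorem 3

*Part 1.* Projecting $g_c$ onto $\mu_c+E_{j(c)}$ gives a Gaussian and does not increase its distance to $\mathsf S_c$. By Lemma 2(3), $\mathcal W_2^2(g_c,\mathsf S_c)\ge(1/2-K/d)\,r_{j(c)}^2/d$. Average over $c$ and apply Theorem 1 with the triangle inequality.

*Part 2.* Fix $c$ and let $j=j(c)$. If $j=0$, the law of (1) is at distance $\sqrt{\operatorname{tr}\Sigma_c}=e_c$ from $\mathsf S_c$. Otherwise put $\xi=\Sigma_c^{1/2}Z$ and $\xi'=\sigma_jP_jZ$. By (20), both $\|\xi-\xi'\|_2$ and $|\sqrt{\operatorname{tr}\Sigma_c}-r_j|$ are at most $\sqrt2e_c$. Therefore

$$\Big|\sqrt{\operatorname{tr}\Sigma_c}\,\frac\xi{|\xi|}-r_j\frac{\xi'}{|\xi'|}\Big|\le\sqrt2e_c+4|\xi-\xi'|+2r_j\mathbf 1\{|\xi'|<r_j/2\}.$$

The last event has probability at most $e^{-d/4}$, and $\mu_c+r_j\xi'/|\xi'|$ has law $\mathsf S_c$. So the law of (1) given $c$ is within $K(e_c+r_je^{-d/8})$ of $q_1^c$. Square, average over $c$, and apply Theorem 1. ∎

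### B.6 Proof of Proposition 1

*Part 1.* Under the moment condition, Zador's theorem states that the optimal objective satisfies $C^{2/d}D\to c_d\Lambda^{1+2/d}$, where $c_d\le\Gamma(1+2/d)\omega_d^{-2/d}$ [11, Theorem 6.2 and §9].

*Part 2.* Draw the seeds from any positive continuous density $p$, and let $\rho(x)$ be the distance from $x$ to the nearest seed. Then $C\omega_dp(x)\rho(x)^d$ converges in law to a standard exponential variable, with independent limits at any two distinct points.

By compactness, balls of radius $s\le\operatorname{diam}\mathcal M$ centered on $\mathcal M$ have $p$-mass at least a constant times $s^d$. So each moment of $C^{1/d}\rho(x)$ is bounded uniformly in $C$ and $x$. Convergence of the first two moments now gives

$$(C\omega_d)^{2/d}\int\rho^2\,dq_1\longrightarrow\Gamma(1+2/d)\int fp^{-2/d}\qquad\text{in }L^2.$$

Lloyd iterations do not increase the objective. For $p=f^{d/(d+2)}/\Lambda$, the last integral equals $\Lambda^{1+2/d}$.

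*Part 3.* Let $\psi(s)=\log\mathbb Ef(x_1)^{-s}$, $s_1=2/d$ and $s_2=2/(d+2)$. Since $0\le\psi''\le H^2/4$, the derivative of $\psi(s)/s$ is at most $H^2/8$. Hence

$$\log\frac{\int f^{1-2/d}}{\Lambda^{1+2/d}}=s_1\Big(\frac{\psi(s_1)}{s_1}-\frac{\psi(s_2)}{s_2}\Big)\le\frac{H^2}{d^3}.$$

Apply the limit in part 2 with $p=f$, and use $\Gamma(1+2/d)\le1$ and $e^x\le1+2x$ on $[0,1]$. ∎
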